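# How Far from Nested Are the Subsets of Least Trimmed Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raising the coverage of least trimmed squares can expel an observation that was already selected. We determine how long such reversals last. The setting is an uncontaminated regression of fixed dimension, with smooth, symmetric, strictly unimodal errors, IID regressors with an exponential moment, and a range of trimming fractions bounded away from zero and one.

Consider an observation that enters within this range and has standardized regressor norm $d$, where $d\to\infty$ and $d=o(n^{1/4})$. The span from its first inclusion to its last exclusion is asymptotically $K^2d^2\chi^2_1$, for an explicit $K$. With normal regressors, the smallest difference in coverage that guarantees nested subsets is asymptotic to $\bar K^2\log^2n$, where $\bar K$ is the largest value of $K$ over the range.

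## 1 Introduction

Least trimmed squares (LTS, Rousseeuw, 1984) estimates a regression from the $H$ observations that can be fitted best. The appropriate coverage $H$ is rarely known, so it is natural to try many values and rank the observations by the stage at which they are admitted. Doornik (2011), whose efficient LTS procedure (ELTS) moves from a heavy trimming level $\alpha_1$ to a light level $\alpha_2$, cautions in his §2 that the LTS subsets need not be nested. The ranking is therefore ambiguous. We ask how ambiguous it is when the model is correct.

Sequences of trimmed fits are well established in practice. Hofmann, Gatu and Kontoghiorghes (2010) compute LTS exactly over a range of coverages, Atkinson and Cheng (1999) approximate it with the forward search, and Riani, Cerioli, Atkinson and Perrotta (2014) monitor robust fits as the tuning varies. In the forward search, departures from the subset are known as interchanges and are used as a diagnostic (Atkinson and Riani, 2000).

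The closest theoretical work is Johansen and Nielsen (2016), who expand the forward search estimators uniformly in the coverage. For LTS at a single trimming fraction, see Víšek (2006) and Zuo (2022). These results describe fluctuations of order $n^{-1/2}$. Neighbouring residuals are only about $1/n$ apart, so nesting depends on a much finer scale. We know of no earlier result that quantifies the failure of nesting for LTS.

The model has $n$ observations and a fixed number $k$ of regressors:

$$y_i=\beta'x_i+\sigma\epsilon_i,\qquad i=1,\dots,n.$$

**Assumption 1.** The pairs $(x_i,\epsilon_i)$ are IID, with $\epsilon_i$ independent of $x_i$. The density $f$ of $\epsilon_i$ is symmetric, strictly decreasing on $[0,\infty)$, and has two bounded derivatives. Further, $\mathsf P(u'x_i=0)=0$ for all $u\ne0$, and $\mathsf E\exp(\eta|x_i|)<\infty$ for some $\eta>0$.

An intercept is allowed. Write $\Sigma=\mathsf E[x_ix_i']$, and measure leverage by $d_i^2=x_i'\Sigma^{-1}x_i$.

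## 2 Reversals along the LTS path

Fix $0<\alpha_2<\alpha_1<1$. Throughout, $H$ ranges over the integers with $1-\alpha_1\le H/n\le1-\alpha_2$. Put $p(t)=\mathsf P(|\epsilon_i|\le t)$, and define $c_1<c_2$ by $p(c_j)=1-\alpha_j$. Let $\mathcal H(H)$ be the subset of size $H$ with the smallest residual sum of squares, and $\hat\beta_H$ its OLS estimate.

The *span* of observation $i$ is

$$G_i=\max\{H_2-H_1:\ H_1<H_2,\ i\in\mathcal H(H_1),\ i\notin\mathcal H(H_2)\},$$

with $G_i=0$ if there is no such pair. The *nesting gap* is $G=\max_iG_i$. It is the smallest non-negative number for which $H_2-H_1>G$ implies $\mathcal H(H_1)\subset\mathcal H(H_2)$.

**Proposition 1.** *Under Assumption 1 there is a constant $C$ such that, with probability tending to one, for all $H_1<H_2$ and all $i$,*

$$n|\hat\beta_{H_2}-\hat\beta_{H_1}|\le C\big[\{(H_2-H_1)\log n\}^{1/2}+\log n\big],\qquad G_i\le C(1+d_i^2)\log n .$$

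In particular, $G=O_p(\log n)$ for bounded regressors. All proofs are in the Appendix.

### 2.1 The constant that governs reversals

The sharp results involve

$$D(t)=p(t)-2tf(t)>0,\qquad K(t)=\frac{2tf(t)}{D(t)},\qquad \bar K=\max_{c_1\le t\le c_2}K(t).$$

Equivalently, $K=q/(1-q)$, where $q=2tf(t)/p(t)$ is the factor by which an ELTS step discounts the previous estimate (Doornik, 2011, §A.1).

Under normality, $D$ is the asymptotic efficiency of LTS. In that case $1/q=\int_0^1\exp\{t^2(1-u^2)/2\}\,du$ increases with $t$, so $\bar K=K(c_1)$. Table 1 gives some values.

Table 1: The constants for normal errors.

| Trimming $\alpha$ | 0.5 | 0.3 | 0.2 | 0.1 | 0.05 | 0.02 |
|---|---|---|---|---|---|---|
| Efficiency $D$ | 0.071 | 0.217 | 0.350 | 0.561 | 0.721 | 0.856 |
| $K^2$ | 36.1 | 4.97 | 1.65 | 0.366 | 0.101 | 0.021 |

The role of $K$ can be seen heuristically. Measure residuals in units of their average spacing at the cut-off. Raising $H$ by one moves the cut-off outwards by about one unit. The newly admitted observation also moves the fit, which shifts residual $i$ by a random amount with standard deviation $Kd_i$. The distance between the cut-off and that residual then resembles a random walk with unit drift. A reversal occurs when this walk returns below zero.

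## 3 The span of a reversal

### 3.1 A single observation with high leverage

**Theorem 1.** *Let Assumption 1 hold. Add to the sample an observation $0$ with non-random regressor $x_0$ and error $\epsilon_0$, both possibly depending on $n$. Suppose that $d_0\to\infty$, $d_0=o(n^{1/4})$, and $|\epsilon_0|\to c_0\in(c_1,c_2)$. Then, in the enlarged sample,*

$$\frac{G_0}{K(c_0)^2d_0^2}\ \xrightarrow{D}\ \chi^2_1 .$$

Such an observation is thus admitted and later expelled with probability tending to one. The leverage may diverge arbitrarily slowly, which gives the following consequence.

**Corollary 1.** *If Assumption 1 holds and the regressors have unbounded support, then $\liminf_n n^{-1}\mathsf E\,\#\{i:G_i>0\}>0$.*

### 3.2 The whole sample

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\log\mathsf P(d_i>r)\sim-Ar^\gamma$ as $r\to\infty$, for some $A>0$ and $\gamma\ge1$. Put*

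$$\nu=\frac{\gamma}{\gamma+2},\qquad g_n=\bar K^2A\gamma\left\{\frac{2\log n}{A(\gamma+2)}\right\}^{1+2/\gamma}.$$

*Then $G/g_n\xrightarrow{p}1$. Moreover, for each $\kappa\in(0,1)$,*

$$\#\{i:G_i>\kappa g_n\}=n^{1-\kappa^\nu+o_p(1)}.$$

With an intercept and one or more jointly normal regressors, $A=1/2$ and $\gamma=2$. Hence, for any fixed $k\ge2$,

$$\frac{G}{\log^2n}\xrightarrow{p}\bar K^2,\qquad \#\{i:G_i>\kappa\bar K^2\log^2n\}=n^{1-\sqrt\kappa+o_p(1)}.$$

A long reversal needs both high leverage and an unusual excursion of the fit. The value of $g_n$ balances the two, through the identity

$$\min_{r>0}\left\{Ar^\gamma+\frac{\kappa g_n}{2\bar K^2r^2}\right\}=\kappa^\nu\log n .\tag{1}$$

### 3.3 Approximate solutions

Fast-LTS (Rousseeuw and van Driessen, 2006) may return a local optimum. Call a subset *self-consistent* if, under its own OLS fit, all its members have strictly smaller absolute residuals than all other observations.

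The proofs of Proposition 1 and Theorem 2 apply to any choice of self-consistent subsets, one of each size $H$, whose estimates are consistent uniformly in $H$. The nesting gap is therefore asymptotically the same for all such choices. Theorem 1 is proved only for the global optimum.

## 4 Conclusions

Under the stated assumptions and with normal regressors, a positive expected fraction of the observations is admitted by LTS and later expelled. Nevertheless, every entry time is determined to within $(\bar K^2+o_p(1))\log^2n$, and this constant cannot be reduced. Heavy trimming is costly: with normal errors, $K^2$ is about a hundred times larger at 50% trimming than at 10%.

The results are asymptotic, and $g_n$ should not be used as a finite-sample critical value. With normal errors and regressors and $\alpha_1=0.5$, it still exceeds $n/2$ at $n=5000$. Contaminated data, growing dimension and the sharp constant for bounded regressors are not treated here.

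## A Appendix

### A.1 Preliminaries and proof of Proposition 1

By equivariance take $\beta=0$, $\sigma=1$ and $\Sigma=I$. Write $\ell=\log n$ and $\omega_\lambda(\delta)=(\lambda\delta)^{1/2}+\lambda$. Constants $C$ may change from line to line, and "whp" means with probability tending to one. Let $\mu$ be the law of $x_i$ multiplied by an independent fair sign.

Let $T\subset(0,\infty)$ be a compact interval with $[c_1,c_2]$ in its interior. For $\theta=(b,t)$ define

$$S(\theta)=\{(x,y):|y-b'x|\le t\},\qquad B(\theta,r)=\{(x,y):\big||y-b'x|-t\big|\le r(1+|x|)\}.$$

If $|\tilde\theta-\theta|\le r$, then $S(\theta)$ and $S(\tilde\theta)$ agree outside the band $B(\theta,r)$.

Put $\varphi_\theta=(1,\ x(y-b'x))1_{S(\theta)}$. Denote its sum over $i=1,\dots,n$ by $(N(\theta),\Psi(\theta))$, and its expectation by $(\pi(\theta),\psi(\theta))$. Thus $\psi(\theta)=\mathsf E[x\int_{-t}^tuf(u+b'x)\,du]$. Differentiation and symmetry give, uniformly for $|b|\le1$ and $t\in T$,

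$$\psi(0,t)=0,\quad \partial_b\psi=-D(t)I+O(|b|),\quad \partial_t\psi=O(|b|),\quad \nabla\{\pi(\theta)-p(t)\}=O(|b|).\tag{2}$$

The following oscillation bound is of a standard type; compare Stute (1982).

**Lemma 1.** *Consider either of two cases:*

- *$B=\mathbb R^{k+1}$, $w=n$ and $\Theta^*=\{|b|\le1\}\times T$;*
- *$B=B(\zeta,w/n)$, where $2\le w\le n$ and $\zeta\in\{|b|\le1\}\times T$, and $\Theta^*$ is the part of that parameter set within $w/n$ of $\zeta$.*

*Let $V(\theta)$ be the centred sum of $\varphi_\theta$ over $m\le2n\mathsf P(B)$ independent draws from $\mathsf P(\cdot\mid B)$. If $\lambda\ge\log w$, then with probability at least $1-Ce^{-\lambda}$, for all $\theta,\tilde\theta\in\Theta^*$,*

$$|V(\tilde\theta)-V(\theta)|\le C\omega_\lambda(n|\tilde\theta-\theta|),\qquad |V(\theta)|\le C\omega_\lambda(w).$$

*Proof.* For $|\tilde\theta-\theta|\le r$,

$$|\varphi_{\tilde\theta}-\varphi_\theta|\le g_{\theta,r}:=C(1+|x|)\big[\min\{1,r(1+|x|)\}+1_{B(\theta,r)}\big].$$

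Since $f$ is bounded and $|x|$ has an exponential moment, $m\mathsf E[g_{\theta,r}^j\mid B]\le j!\,C^jnr$ for $j\ge1$. Bernstein's inequality gives the first bound for a fixed pair, with failure probability $Ce^{-M\lambda}$ for any chosen constant $M$.

Apply this to all pairs in a $1/n$-net of $\Theta^*$, which has $O(w^{k+1})$ points. Apply it also to the sums of $g_{\theta,1/n}$ at the net points. Those sums are then $O(\lambda)$, and they control the passage to the nearest net point.

The second bound follows from the first and from Bernstein's inequality at one point, because $m\mathsf E[|\varphi_\theta|^j\mid B]\le j!\,C^jw$. ∎

**Uniform expansions.** The first case, with $\lambda=\ell$, shows that whp $|\Psi-n\psi|+|N-n\pi|\le C_1(n\ell)^{1/2}$ on $\{|b|\le1\}\times T$. By (2), there is $\eta_0\in(0,1)$ such that $|\psi(\theta)|\ge\eta_0|b|$ for $|b|\le\eta_0$. So, with $\rho=2C_1\eta_0^{-1}(\ell/n)^{1/2}$,

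$$|b|\le\eta_0,\quad t\in T,\quad |\Psi(\theta)|\le C_1(n\ell)^{1/2}\quad\Longrightarrow\quad|b|\le\rho .\tag{3}$$

Put $\Theta=\{|b|\le2\rho\}\times T$. By Lemma 1 and (2), whp, for all $\theta,\tilde\theta\in\Theta$, with $\delta=n|\tilde\theta-\theta|$ and $\lambda=\ell$,

$$\begin{aligned}\Psi(\tilde\theta)-\Psi(\theta)&=-nD(t)(\tilde b-b)+O(\omega_\lambda(\delta)),\\ N(\tilde\theta)-N(\theta)&=n\{p(\tilde t)-p(t)\}+O(\omega_\lambda(\delta)).\end{aligned}\tag{4}$$

The error $O(\rho\delta)$ from (2) is absorbed because $\delta=O(n)$. Solving the first line for $\tilde b-b$ gives

$$n|\tilde b-b|\le C\{|\Psi(\theta)|+|\Psi(\tilde\theta)|+\omega_\ell(n|\tilde t-t|)\}.\tag{5}$$

**The LTS solutions.** The next three paragraphs apply with or without observation $0$. Let $\theta_H=(b_H,t_H)$, where $b_H=\hat\beta_H$ and $t_H$ is its $H$th smallest absolute residual. Almost surely, any $k$ regressor vectors are linearly independent. For two distinct subsets of size $H>k$, the difference between the residual sums of squares is then a non-constant quadratic in some $\epsilon_i$, $i\ge1$. Hence $\mathcal H(H)$ is almost surely unique, and consists exactly of the observations in $S(\theta_H)$.

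The sum of the $H$ smallest squared residuals at $b$ has the standard representation

$$Q_H(b)=\max_{t\ge0}\{Ht^2-M(b,t)\},\qquad M(b,t)=\sum_i\{t^2-(y_i-b'x_i)^2\}_+ .\tag{6}$$

The sets $S(\theta)$ form a VC class. So $M(b,t)/n\to\int_0^t2u\,\pi(b,u)\,du$ in probability, uniformly over $\mathbb R^k\times T$. The limit is continuous, non-increasing along rays in $b$, and uniquely maximized at $b=0$.

Take $t$ to be the $H$th smallest $|y_i|$, which whp lies in $T$ for all $H$. Then $Q_H(b)-Q_H(0)\ge M(0,t)-M(b,t)$. It follows that $\max_H|b_H|\to0$ in probability, and consequently $\max_H|t_H-p^{-1}(H/n)|\to0$. The normal equations give $\Psi(\theta_H)=0$, or $|\Psi(\theta_H)|\le Cd_0$ when observation $0$ is present. By (3), whp $|b_H|\le\rho$ for all $H$.

Let $\Omega$ be an event, of probability tending to one, on which all the above bounds hold.

**Proof of Proposition 1.** Work on $\Omega$, and put $g=H_2-H_1$ and $s=n|t_{H_2}-t_{H_1}|$. By (5), $n|b_{H_2}-b_{H_1}|\le C\omega_\ell(s)$. The second line of (4) then gives $s\le C(g+\ell)$. Hence

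$$n|b_{H_2}-b_{H_1}|\le C\omega_\ell(g),\qquad n\{p(t_{H_2})-p(t_{H_1})\}=g+O(\omega_\ell(g)).\tag{7}$$

If $i\in\mathcal H(H_1)\setminus\mathcal H(H_2)$, then $t_{H_2}-t_{H_1}<d_i|b_{H_2}-b_{H_1}|$. So $g\le C(1+d_i)\omega_\ell(g)$, which implies $g\le C(1+d_i^2)\ell$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Write $d=d_0$. Changing the sign of $(x_0,y_0)$ if necessary, assume $\epsilon_0>0$. From here on, $N,\Psi,Q$ and $M$ exclude observation $0$. That observation is selected at coverage $H$ exactly when

$$Y_H:=n(\epsilon_0-x_0'b_H-t_H)\le0 .$$

The sign changes of $Y_H$ occur at a location that depends on the whole sample. We first find this location without inspecting the observations near the corresponding cut-off.

**Step 1: shrinking bands.** Put $w_J=d^{5/2}$ and $w_{j-1}=w_j^{1.1}$, with $J$ chosen so that $n^{0.8}\le w_0<n^{0.88}$. Put $\lambda_j=w_j^{0.04}$. For large $n$ we have $J\ge1$ and $d\le w_j^{0.4}$. Also, $\sum_j\exp(-\eta\lambda_j)\to0$ for every $\eta>0$.

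Define centres $\zeta_j=(a_j,\tau_j)$, starting from $\zeta_0=(0,\epsilon_0)$. Let

$$B_j=B(\zeta_j,w_j/n),\qquad\Theta_j=\{\theta\in\Theta:|\theta-\zeta_j|\le w_j/n\}.$$

Let $U_j$ be the sum of $x_i(y_i-a_j'x_i)$ over the observations $i\ge1$ in $S(\zeta_j)\setminus B_j$, and set

$$a_{j+1}=a_j+\frac{U_j}{nD(\tau_j)},\qquad\tau_{j+1}=\epsilon_0-x_0'a_{j+1}.$$

Stop if $\zeta_{j+1}\notin\Theta$ or $n|\zeta_{j+1}-\zeta_j|>w_j/2$. Otherwise $B_{j+1}\subset B_j$.

Let $\mathcal F_j$ record the indices and values of the observations outside $B_j$. Since $\zeta_{j+1}$ is $\mathcal F_j$-measurable, induction shows that, given $\mathcal F_j$, the remaining $m_j$ observations are IID with law $\mathsf P(\cdot\mid B_j)$. We have $n\mathsf P(B_j)\asymp w_j$. Successive binomial tail bounds therefore give, whp for all $j$,

$$m_j=n\mathsf P(B_j)\{1+O(w_j^{-0.48})\}.$$

We claim that whp, for every $j$, **(4) holds on $\Theta_j$ with $\lambda=\lambda_j$**. There are three sources of error.

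- Observations in $B_j$ contribute $O(\omega_{\lambda_j}(\delta))$, by Lemma 1. Replacing $m_j/\mathsf P(B_j)$ by $n$ in the centring costs $O(w_j^{-0.48}\delta)$.
- Observations outside $B_j$ contribute only through their centred Gram matrix over $S(\zeta_j)\setminus B_j$, multiplied by $\tilde b-b$. Such sets form a VC class and $\mathsf E|x|^4<\infty$, so these matrices are uniformly $O_p(n^{1/2})$ (van der Vaart and Wellner, 1996, §§2.5–2.6). The contribution is whp $O(n^{-0.49}\delta)$.
- The linearization (2) contributes $O(\rho\delta)$.

All three are $O(\omega_{\lambda_j}(\delta))$, because $\delta\le2w_j\le2n$. This proves the claim.

By symmetry of $f$, the contribution of $B_j$ to $\Psi(\zeta_j)$ has conditional mean $O(\rho w_j)$. Lemma 1 then gives $\Psi(\zeta_j)=U_j+O(w_j^{0.52})$. Consequently

$$\Psi(\theta)=-nD(\tau_j)(b-a_{j+1})+O(w_j^{0.52}),\qquad\theta\in\Theta_j.\tag{8}$$

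Now $U_0=O_p(n^{1/2})$. For $j\ge1$, applying (8) at stage $j-1$ to $\zeta_j$ gives $|U_j|\le Cw_{j-1}^{0.52}=Cw_j^{0.572}$. Therefore whp $|a_j|=o(\rho)$ throughout, and

$$n|\zeta_{j+1}-\zeta_j|\le Cd|U_j|\le Cw_j^{0.972}.\tag{9}$$

So whp the construction reaches stage $J$.

**Step 2: locating the sign changes.** Call $H$ *$j$-central* if $n|t_H-\tau_j|\le w_j/2$. By (9), a $(j+1)$-central $H$ is also $j$-central.

At stage $0$ we have $nd|b_H-a_0|\le nd\rho=o(w_0)$ for all $H$. If $\theta_H\in\Theta_j$ with $j<J$, then (8) and $|\Psi(\theta_H)|\le Cd$ give

$$n|b_H-a_{j+1}|\le Cw_{j+1}^{0.572},\qquad Y_H=n(\tau_{j+1}-t_H)+o(w_{j+1}).\tag{10}$$

By induction, $\theta_H\in\Theta_j$ for every $j$-central $H$.

Suppose that $H$ first fails to be central at stage $j$. By these bounds, observation $0$ is selected exactly when $t_H>\tau_j$. Apply (4) on $\Theta_{j-1}$, or on $\Theta$ if $j=0$. With $H^*=N(\zeta_J)$, this gives

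$$H-H^*=n\{p(t_H)-p(\tau_J)\}+o(w_j).$$

Also $n|\tau_J-\tau_j|=o(w_j)$, by (9).

Write $w=w_J$, $a=a_J$, $c=\tau_J$, $D=D(c)$ and $K=K(c)$, noting that $c\to c_0$. We have shown that every $H$ that is not $J$-central satisfies $|H-H^*|>f(c)w/2$. For such $H$, observation $0$ is selected exactly when $H>H^*$.

It remains to treat the $J$-central $H$. For these, (4) is available with $\lambda=d^{0.1}$, and $n|b_H-a|=O(d^{1.43})$ by (10). All errors below are uniform over these $H$.

**Step 3: using global optimality.** Let $|\Delta|=O(d/n)$ and $h\in\{H-1,H\}$. The maximand in (6) for $Q_h(b)$ has $t$-derivative $2t\{h-N(b,t)\}$. By (4), the monotone function $t\mapsto h-N(b_H+\Delta,t)$ is $O(d^{0.55})$ at $t_H$, and changes sign within $d/n$ of $t_H$. Evaluating the maximand at $t_H$ therefore incurs an error of $o(d^2/n)$.

Next integrate $\partial_bM=2\Psi$, using (4). This gives

$$nQ_h(b_H+\Delta)=nht_H^2-nM(\theta_H)-2n\Psi(\theta_H)'\Delta+n^2D|\Delta|^2+o(d^2).\tag{11}$$

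Put $\Lambda=cd^2/D$ and $r_0=t_H+Y_H/n$, the residual of observation $0$.

Suppose that observation $0$ is excluded, so that $\Psi(\theta_H)=0$. With $\Delta=cx_0/(nD)$, optimality and (11) give

$$\begin{aligned}0&\le n\{Q_{H-1}(b_H+\Delta)+(r_0-x_0'\Delta)^2-Q_H(b_H)\}\\&=(2c+o(1))(Y_H-\Lambda)+c\Lambda+o(d^2).\end{aligned}$$

Hence $Y_H\ge\Lambda/2-o(d^2)$.

Suppose instead that it is included, so that $\Psi(\theta_H)=-r_0x_0$. With $\Delta=-cx_0/(nD)$,

$$\begin{aligned}0&\le n\{Q_H(b_H+\Delta)-Q_{H-1}(b_H)-r_0^2\}\\&=-(2c+o(1))Y_H-c\Lambda+o(d^2).\end{aligned}$$

Hence $Y_H\le-\Lambda/2+o(d^2)$.

By (4), $nD(b_H-a)=\Psi(a,t_H)-\Psi(\theta_H)+o(d)$. It follows that

$$Y_H=n(c-t_H)-x_0'\Psi(a,t_H)/D-\Lambda1\{0\in\mathcal H(H)\}+o(d^2).$$

Define

$$Z(t)=2f(c)\{n(t-c)+x_0'\Psi(a,t)/D+\Lambda/2\}.$$

Combining the bounds, **inclusion implies $Z(t_H)\ge-o(d^2)$, and exclusion implies $Z(t_H)\le o(d^2)$**.

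**Step 4: the random walk.** Put $t_*=c-w/(2n)$, and consider the shell $t_*<|y-a'x|\le t_*+w/n$, which lies in $B_J$. Condition on $\mathcal F_J$ and on the observations outside this shell. This fixes $Z(t_*)=-f(c)w\{1+o(1)\}$.

The $O(w)$ observations in the shell are conditionally IID. Give each the mark $z=\operatorname{sign}(y-a'x)\,x$. The pair $(|y-a'x|,z)$ has density proportional to $f(|y-a'x|+a'z)$, relative to the product of the uniform law and $\mu$. Its squared Hellinger distance from that product is $O(w^2/n^2+\rho^2)$.

Since $w^3/n^2+w\rho^2\to0$, the marks $z_1,z_2,\dots$, listed by increasing absolute residual, are within $o(1)$ in total variation of an IID sequence from $\mu$. We may therefore treat them as such, and extend the sequence indefinitely.

Let $s(t)=N(a,t)-N(a,t_*)$. By (4) and $w^2/n=o(d)$,

$$s(t)=2nf(c)(t-t_*)+o(d^2),\qquad H=N(a,t_*)+s(t_H)+o(d^2).\tag{12}$$

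Also $\Psi(a,t)-\Psi(a,t_*)=c\sum_{i\le s(t)}z_i+O_p(w^2/n)$. Hence, uniformly over the shell,

$$Z(t)=X(s(t))+o_p(d^2),\qquad X(s)=Z(t_*)+s+K\sum_{i\le s}x_0'z_i .$$

The walk $X$ has unit drift and step variance $K^2d^2$.

Let $\eta_n\to0$ so slowly that $\eta_nd^2$ whp dominates all the errors above. Let $s_0$ be the first time that $X\ge-\eta_nd^2$. As $d\sqrt w=o(w)$, we have $s_0=f(c)w\{1+o_p(1)\}$. This corresponds to $H=H^*+o_p(w)$, well inside the central range. The largest of the first $O(w)$ steps is $O_p(d\log w)$, so $X(s_0)=o_p(d^2)$.

By the strong Markov property and Donsker's theorem,

$$\frac{X(s_0+\lfloor uK^2d^2\rfloor)}{K^2d^2}\ \Rightarrow\ u+\mathbb B(u),\qquad u\ge0,$$

where $\mathbb B$ is standard Brownian motion. Kolmogorov's inequality on dyadic blocks bounds by $O(1/u_0)$ the probability that $X$ falls below $\eta_nd^2$ after time $s_0+u_0K^2d^2$.

Almost surely, the limit process takes positive values immediately after time zero, and negative values immediately before its last zero. Step 3 and (12) thus place the first inclusion at $s_0+o_p(d^2)$. They also show that $G_0/(K^2d^2)$ converges in distribution to the last zero of $u+\mathbb B(u)$.

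The law of this last zero is classical. By time inversion, it is the reciprocal of the hitting time of $-1$ by a Brownian motion, and hence is $\chi^2_1$. ∎

**Proof of Corollary 1.** Fix a closed interval $I\subset(c_1,c_2)$ of positive length. There is a $d_*$ with the following property: for every $d^*>d_*$ and all sufficiently large $n$, $\mathsf P(G_0>0)\ge1/2$ whenever $d_*\le d_0\le d^*$ and $|\epsilon_0|\in I$. Otherwise a diagonal subsequence would contradict Theorem 1. Choose $d^*$ with $\mathsf P(d_*\le d_i\le d^*)>0$, and condition on one observation. ∎

### A.3 Proof of Theorem 2

Put $R=(4\ell/A)^{1/\gamma}$ and $L=\ell R^3$, so that $g_n\asymp\ell R^2=o(L)$. Condition on $\max_id_i\le R$, which holds whp. The observations remain IID, and $\mu$ now denotes the truncated law.

**Step 1: a nested auxiliary path.** Let $\tau_j=\min T+jL/n$ and $\zeta_j=(a_j,\tau_j)$, where $a_0=0$ and

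$$a_{j+1}=a_j+\Pi\left\{\frac{\Psi(\zeta_j)}{nD(\tau_j)}\right\}.$$

Here $\Pi$ projects onto the ball of radius $L/(2nR)$. On $\{|x|\le R\}$ it follows that

$$S(\zeta_j)\subset S(a_j,\tau_j+L/(2n))\subset S(\zeta_{j+1}).\tag{13}$$

Let $\mathcal F_j$ now record the observations in $S(\zeta_j)$. Given $\mathcal F_j$, the others are IID, conditioned to lie outside that set.

On $\Omega$, as long as $|a_j|\le\rho$ and $\tau_{j+1}\in T$, (4) gives

$$|\Psi(\zeta_{j+1})|\le\{|\Psi(\zeta_j)|-D(\tau_j)\ell R^2/2\}_++C\ell R^{3/2}.$$

Initially $|\Psi(\zeta_0)|\le C_1(n\ell)^{1/2}$. This bound persists, so (3) keeps $|a_j|\le\rho$. For $j\ge\sqrt n$ the recursion gives $|\Psi(\zeta_j)|\le C\ell R^{3/2}$. Thus $\Omega$ implies the $\mathcal F_j$-measurable event

$$\Gamma_j=\big\{|a_j|\le\rho,\ \ |\Psi(\zeta_j)|\le C\ell R^{3/2},\ \ |N(\zeta_j)/n-p(\tau_j)|\le n^{-0.4}\big\}.$$

We only use stages with $\tau_j$ within $o(1)$ of $[c_1,c_2]$. All of these have $j\ge\sqrt n$.

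**Step 2: local representation.** Fix $j$. Put $L_j=2f(\tau_j)L$, $K_j=K(\tau_j)$, and

$$v_i=2nf(\tau_j)(|y_i-a_j'x_i|-\tau_j),\qquad z_i=\operatorname{sign}(y_i-a_j'x_i)\,x_i,$$

$$v(H)=2nf(\tau_j)(t_H-\tau_j),\qquad W(v)=\sum_{0<v_i\le v}z_i .$$

Work on $\Omega$, and let $0\le v(H)\le4L_j$. By (5), $n|b_H-a_j|=O(\ell R^{3/2})$. Applying (4) between $(a_j,t_H)$ and $\theta_H$ now gives

$$2nf(\tau_j)(b_H-a_j)=K_j\{W(v(H))+\Psi(\zeta_j)/\tau_j\}+O(\ell R^{3/4}).$$

Let $W^{(i)}$ be $W$ with observation $i$ omitted, and define

$$X_i(v)=v+K_jz_i'\{W^{(i)}(v)+\Psi(\zeta_j)/\tau_j\}.$$

Since $|z_i|\le R$, every observation with $0<v_i\le4L_j$ satisfies

$$2nf(\tau_j)(t_H-|y_i-b_H'x_i|)=X_i(v(H))-v_i+o(g_n).\tag{14}$$

Within this range, (7) gives $H_2-H_1=v(H_2)-v(H_1)+o(g_n)$. It also shows that consecutive $v(H)$ differ by $O(\ell)$. By (4), changing $v$ by $O(\ell)$ changes $X_i(v)$ by $O(\ell R)=o(g_n)$.

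**Step 3: Poisson comparison.** Condition on $\mathcal F_j$, and suppose that $\Gamma_j$ holds. On $0<v\le4L_j$, each unrevealed observation has density

$$\frac{1+O(n^{-0.4})}{n-N(\zeta_j)}$$

relative to $dv\,\mu(dz)$. Compare the points $(v_i,z_i)$ in this range with a Poisson process of intensity $dv\,\mu(dz)$. The likelihood ratio is uniformly $1+o(1)$ on configurations with at most $L^2$ points. Larger configurations do not occur on $\Omega$, and have Poisson probability at most $e^{-L}$. We may therefore calculate under the Poisson law.

Under that law, uniformly over unit vectors $u$,

$$\log\mathsf Ee^{\lambda u'W(s)}=s(\mathsf Ee^{\lambda u'z}-1)=\tfrac12s\lambda^2\{1+o(1)\},\qquad\lambda\to0,\ n\to\infty.$$

Chernoff's bound and exponential tilting give the usual moderate deviation estimate

$$\mathsf P\{u'W(s)\ge h\}=\exp\Big[-\{1+o(1)\}\frac{h^2}{2s}\Big]\qquad\text{if } h/s\to0,\ h^2/s\to\infty.\tag{15}$$

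This remains true if the marks with $|z|\ge r$ are removed, provided that $r\to\infty$. Below, $\eta>0$ is fixed and arbitrarily small.

**Step 4: upper bound.** Let $\kappa>0$. Suppose that $G_i>\kappa g_n$, attained at $H_1<H_2$. By Proposition 1, $H_2-H_1=O(\ell R^2)=o(L)$.

Choose $j$ with $\tau_{j+1}\le t_{H_1}<\tau_{j+2}$. Then $v(H_1)$ and $v(H_2)$ lie in $[L_j,3L_j]$. At both coverages $nR|b_H-a_j|=o(L)$, so also $0<v_i\le4L_j$.

Subtract (14) at the two coverages, and round $v(H_1)$ and $v(H_2)$. This yields integers $0\le v<v+s\le4L_j$ with

$$s\ge(1-\eta)\kappa g_n,\qquad-K_jz_i'\{W^{(i)}(v+s)-W^{(i)}(v)\}\ge(1-\eta)s.\tag{16}$$

Fix $(j,v,s)$. By the Mecke equation (Last and Penrose, 2018, Theorem 4.1), the expected number of Poisson points satisfying (16) is $4L_j$ times the probability that an independent mark $z\sim\mu$ satisfies it. We have $K_j\le\bar K+o(1)$. So, by (15), the probability given $z$ is at most

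$$\exp\left\{-\frac{(1-\eta)^4\kappa g_n}{2\bar K^2\max(|z|,\eta R)^2}\right\}.$$

Split the range of $|z|$ into intervals of length $\eta R$. The tail assumption and (1) then bound the integral over $z$ by $n^{-\kappa^\nu+O(\eta)}$.

There are at most $n^{1+o(1)}$ triples $(j,v,s)$. Hence

$$\mathsf E\big[1_\Omega\,\#\{i:G_i>\kappa g_n\}\big]\le n^{1-\kappa^\nu+O(\eta)}.$$

Markov's inequality gives the upper bound on the count. For $\kappa>1$, it shows that $G\le\kappa g_n$ whp.

**Step 5: lower bound.** Let $\kappa<1$. Use the stages for which $\tau_j$ lies in a fixed closed subinterval of $(c_1,c_2)$, of positive length, on which $K\ge(1-\eta)\bar K$. Their number is of order $n/L$.

Let $r$ be the minimizer in (1). It is a fixed fraction of $R$, and $\mu(|z|\ge r)=\exp[-\{1+o(1)\}Ar^\gamma]$. Put $s=(1+\eta)\kappa g_n$ and $v^\circ=L_j/4$.

Let $E_j$ be the event that exactly one observation $i$ with $0<v_i\le L_j/2$ has $|z_i|\ge r$, and that this observation satisfies

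$$X_i(v^\circ+s)+\eta s\le v_i\le X_i(v^\circ)-\eta s.\tag{17}$$

By (13), $E_j\in\mathcal F_{j+1}$. On $\Omega\cap E_j$, choose $H_1$ and $H_2$ so that $v(H_1)$ and $v(H_2)$ are within $O(\ell)$ of $v^\circ$ and $v^\circ+s$. By (14), observation $i$ is included at $H_1$ and excluded at $H_2$. Thus $G_i>\kappa g_n$. Different stages supply different observations.

Under the Poisson law, the points with $|z|\ge r$ are independent of the others, and their expected number tends to zero. Fix a mark $z$ with $|z|\ge r$, and let $W^-$ be the walk formed from the marks of norm below $r$. Consider the independent events

$$|W^-(v^\circ)|\le\ell R^{3/2}\qquad\text{and}\qquad-K_jz'\{W^-(v^\circ+s)-W^-(v^\circ)\}\ge(1+3\eta)s .$$

The first holds whp, by Chebyshev's inequality. By (15), the second has probability at least $\exp[-\{1+O(\eta)\}\kappa g_n/(2\bar K^2r^2)]$.

When both occur, (17) holds for all $v_i$ in an interval of length $\eta s\ge1$. This interval lies within $o(L)$ of $v^\circ$, and hence inside $(0,L_j/2]$. Integrating over the position and mark of the single large point, and using (1), gives

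$$\mathsf P(E_j\mid\mathcal F_j)\ge n^{-\kappa^\nu-O(\eta)}\qquad\text{on }\Gamma_j .$$

The number of stages at which $E_j\cup\Gamma_j^c$ occurs therefore stochastically dominates a binomial variable, with this success probability and a number of trials of order $n/L$. On $\Omega$, every $\Gamma_j$ holds. So whp

$$\#\{i:G_i>\kappa g_n\}\ge n^{1-\kappa^\nu-O(\eta)}.$$

Since $\eta$ is arbitrary, this matches the upper bound. It also shows that $G>\kappa g_n$ whp for every $\kappa<1$. Together with Step 4, this gives $G/g_n\xrightarrow{p}1$. ∎
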